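# Exact Conditions for the Incentive Compatibility of Maximum Likelihood Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum likelihood classifier is known to be incentive-compatible if it is monotonic and independent of irrelevant alternatives. We replace these sufficient conditions by exact ones. Three-class logistic regression is incentive-compatible if and only if the affine dependencies among the features form a series-parallel graph. With four or more classes, the graph must be a forest plus one vertex. We also give a necessary and sufficient condition for every log-linear classifier. For general smooth models, we determine the smallest asymptotic risk of any incentive-compatible learning rule, and when it equals the unconstrained optimum. For logistic regression, we construct a rule that is incentive-compatible on every dataset and attains this risk at every parameter.

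## 1 Introduction

Suppose a lender sorts borrowers into risk categories using public records, and trains the classifier on categories that the borrowers declare themselves. Each borrower wants the terms designed for her real category. The lender would like to know when the usual maximum likelihood fit makes honesty optimal. When it does not, he would like to know how much accuracy it costs to restore honesty.

In the underlying mechanism design problem, each agent has a public feature vector and a private label. A principal fits a probabilistic classifier to the reported labels, and each agent wants it to give a high probability to her true label. This is the model of *Incentive Incompatibility of Logistic Regression* (2020), cited below as IILR. Its Theorem 1 says that a maximum likelihood classifier is incentive-compatible under two conditions. Monotonicity requires that an added point improve the odds of its own label. Independence of irrelevant alternatives (IIA) requires that it leave the odds between other labels unchanged. IILR also conjectures, from a numerical example, that multi-class logistic regression is not incentive-compatible.

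An example on the line shows how a misreport can pay. Let red be rare at the point 0, green at 1, and blue at 2. The data at these points determine the logistic model well except in one direction, which moves the red, green and blue logits at the point 3 in the proportions $(2,1.5,0)$. Suppose red is dominant at 3. A green agent there who reports blue lowers the red logit faster than the green one, and so she gains. With only the points 0, 1 and 2, no agent ever gains, although IIA still fails. The deciding factor is the pattern of affine dependencies among the features.

We prove four theorems.

- **Theorem 1** lists, for each number of classes, all feature sets on which logistic regression is incentive-compatible. With three or more classes, *any* $2m+2$ points of $\mathbb R^m$ support a manipulable dataset, and this number is sharp. This proves the conjecture of IILR.
- **Theorem 2** gives an exact, parameter-free condition for log-linear classifiers with arbitrary offsets.
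- **Theorem 3** treats smooth models and all learning rules, including randomized ones. It gives the exact local minimax risk under incentive compatibility. One inequality decides whether incentives cost anything.
- **Theorem 4** attains this risk for logistic regression at all parameters simultaneously.

The first two theorems hold at every sample size. The risk statements in the last two are asymptotic and assume that the principal knows the distribution of the public features.

Earlier work falls into three groups. In the first, as here, agents care about the prediction they receive.

1. Some papers take features to be public and labels private. For real labels, Dekel, Fischer, and Procaccia (2010) and Chen, Podimata, Procaccia, and Shah (2018) construct strategyproof regression rules. Huang, Pan, Mitzenmacher, Tambe, and Chen (2026) find the optimal worst-case approximation ratio to least squares. Meir, Procaccia, and Rosenschein (2012) study classification with zero-one loss. These results do not cover multi-class probabilities, for which IILR is the closest work we know.
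2. Other papers let agents change or hide their features. Examples are Eliaz and Spiegler (2019) and Krishnaswamy, Li, Rein, Zhang, and Conitzer (2021).

The second group pays agents for their data, as in Cai, Daskalakis, and Papadimitriou (2015). We use no payments.

The third group has no strategic agents but supplies our tools. Proposition 2 is a form of the no-gain property of resistive networks; see Weinberg (1977) for networks on matroids. Our Level Condition relaxes unimodularity, which Bernstein and Sullivant (2017) study for hierarchical models. Minimizing the variance of a constrained influence function is an idea of Hampel (1974). Our lower bound adapts the van Trees argument (Gill and Levit, 1995), and our final rule modifies Le Cam's one-step estimator.

## 2 Logistic Regression

### 2.1 Model

Agent $i$ has a public feature $x_i\in X$ and a private label $y_i\in[k]=\{1,\dots,k\}$. Several agents may share a feature. A model gives label $c$ the probability $p_c(x;\theta)$. It is *log-linear* if

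$$p_c(x;\theta)\propto\exp\big(o(x,c)+\theta\cdot\phi(x,c)\big)$$

for a fixed map $\phi$ and a fixed *offset* $o$.

Logistic regression is a special case. We prepend a coordinate 1 to each point of $X\subseteq\mathbb R^m$, let $\theta$ be a $k\times(m+1)$ matrix, and let $p(x;\theta)$ be the softmax of the logits $\theta x$.

**Definition 1.** A learning rule is *incentive-compatible* on $X$ if, for every dataset with features in $X$ and every misreport by one agent $i$,

$$p_{y_i}(x_i;\theta^\star)\ge p_{y_i}(x_i;\theta^\dagger).$$

Here $\theta^\star$ and $\theta^\dagger$ are the outputs before and after the misreport. For a randomized rule, we compare expectations. For maximum likelihood, we consider the pairs of datasets on which the maximum is attained.

For a measure $\nu$ on $X$, the scores and the information matrix are

$$s_c(x)=\nabla_\theta\log p_c(x;\theta),\qquad I=\int\sum_c p_c\,s_cs_c^\top\,d\nu .$$

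In a log-linear model, $\ker I$ consists of the directions that change no probability on the support of $\nu$. We always factor these out, so $I$ is invertible.

**Definition 2.** (Influence Condition) The condition holds at $(\theta,\nu)$ if, for all $x$ in the support of $\nu$ and all labels $a,b$,

$$\Gamma(x,a,b):=s_a(x)^\top I^{-1}\big(s_a(x)-s_b(x)\big)\ge0 .$$

**Proposition 1.** *A log-linear maximum likelihood classifier is incentive-compatible if and only if the Influence Condition holds for all $\theta$ and all finitely supported $\nu$.*

*Proof.* Let $\ell_0$ and $\ell_1$ be the log-likelihoods when an agent at $x$ reports $a$ and $b$ respectively. Put $\ell_t=(1-t)\ell_0+t\ell_1$. Each $\ell_t$ has Hessian $-I$, where $\nu$ counts the agents at each feature. If $\ell_0$ and $\ell_1$ attain their maxima, then by strict concavity they tend to $-\infty$ at infinity. Hence each $\ell_t$ has a unique maximizer $\theta_t$. The implicit function theorem gives $\theta_t'=I^{-1}(s_b-s_a)$, so

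$$\frac{d}{dt}\log p_a(x;\theta_t)=-\Gamma(x,a,b),\tag{1}$$

with $\Gamma$ evaluated at $\theta_t$. Integrating proves sufficiency.

Conversely, suppose $\Gamma(x,a,b)<0$ at $(\theta,\nu)$. For every $x'$ and $c$, place $\lceil N\nu(x')p_c(x';\theta)\rceil$ agents with label $c$ at $x'$. As $N\to\infty$, $\ell_t/N$ converges to a strictly concave function maximized at $\theta$. The convergence is uniform in $t$ and on compact sets. So the maximizers exist for large $N$, and $\theta_t\to\theta$ uniformly in $t$. Then $N$ times the derivative in (1) converges uniformly to a positive number, and an agent at $(x,a)$ gains by reporting $b$. □

### 2.2 Elementary Vectors

For finite $S\subseteq X$, let $L_S$ be the space of functions on $S\times[k]$ of the form

$$v(x,c)=\delta\cdot\phi(x,c)+t(x).$$

Given $\theta$ and a measure $\nu$ with support $S$, define

$$\langle u,v\rangle=\sum_{x,c}\nu(x)p_c(x;\theta)\,u(x,c)v(x,c).$$

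Fix $(x,a)$ and put

$$h(x',c)=s_c(x')^\top I^{-1}s_a(x)+\mathbb 1\{x'=x\}/\nu(x).$$

The members of $L_S$ are exactly the functions $\delta\cdot s_c(x')+t(x')$, and $\sum_cp_cs_c=0$. Therefore $h$ is the unique member of $L_S$ satisfying the first identity below, and it also satisfies the second:

$$\langle h,v\rangle=v(x,a)\quad(v\in L_S),\qquad\Gamma(x,a,b)=h(x,a)-h(x,b).\tag{2}$$

Up to a function of $x'$, $h$ is the response of the logits to extra weight on $(x,a)$. IIA forces the values $h(x,b)$, $b\ne a$, to be equal. Incentive compatibility needs only that none exceeds $h(x,a)$.

A nonzero $v\in L_S$ is *elementary* if its support is minimal. Equivalently, every member of $L_S$ that vanishes at the zeros of $v$ is a multiple of $v$.

**Definition 3.** (Level Condition) For every finite $S\subseteq X$, every elementary $v\in L_S$ and every $x\in S$, the positive entries of $v(x,\cdot)$ are all equal.

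**Proposition 2.** *A log-linear maximum likelihood classifier that satisfies the Level Condition is incentive-compatible.*

*Proof.* Every vector in a subspace of $\mathbb R^N$ is a sum of elementary vectors, each agreeing with it in sign on its own support (Rockafellar, 1969). Write $h=\sum_jv_j$ in this way. By (2), $v_j(x,a)=\langle h,v_j\rangle>0$. The Level Condition then gives $v_j(x,b)\le v_j(x,a)$. Summing over $j$ gives $\Gamma\ge0$, and Proposition 1 applies. □

### 2.3 Incentive-compatible Feature Sets

A graph *represents* $X\subseteq\mathbb R^m$ if its edges correspond to the points of $X$, with forests corresponding exactly to affinely independent sets. A graph is *series-parallel* if it has no $K_4$ minor. It is an *apex forest* if some vertex lies on every cycle. Every apex forest is series-parallel.

**Theorem 1.** *Maximum likelihood logistic regression with $k$ classes is incentive-compatible on $X\subseteq\mathbb R^m$ if and only if one of the following holds:*

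1. *$k=2$;*
2. *$k=3$ and a finite series-parallel graph represents $X$;*
3. *$k\ge4$ and a finite apex forest represents $X$.*

The binary case is in IILR. For the other cases we use standard facts about matroids; see Oxley (2011). A *minor* of a set of vectors is obtained by choosing an independent subset $C$ and viewing some of the other vectors modulo its span. The matroid $U_{2,4}$ consists of four pairwise independent vectors in a plane. The *doubled triangle* has three vertices and two edges between each pair.

- **(F1)** A finite set of vectors is represented by a series-parallel graph if and only if it has no $U_{2,4}$ or $K_4$ minor.
- **(F2)** Real vectors represented by a graph are its signed incidence vectors, up to nonzero scalings and a linear isomorphism of their span.
- **(F3)** A simple series-parallel graph of rank $r\ge1$ has at most $2r-1$ edges. Deleting an edge from a 2-connected series-parallel graph leaves a network between its endpoints that is built from single edges by series and parallel composition.
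- **(F4)** A series-parallel graph with no doubled triangle minor has the same cycle matroid as an apex forest.

Fact (F4) follows by planar duality. The dual graph has no $K_4$ or $K_{2,3}$ minor, so it is outerplanar. Draw it with all vertices on the outer face and dualize again. Every cycle then passes through the vertex of the outer face.

*Proof of Theorem 1, sufficiency.* We check the Level Condition. Both graph classes are closed under edge deletion, so every $S\subseteq X$ satisfies the hypothesis. Suppose an elementary $v\in L_S$ has two different positive entries at $x$.

The indicator of $\{x\}\times[k]$ lies in $L_S$ and is not a multiple of $v$. So $v$ has a zero at $x$. For $k=2$, this is already a contradiction.

For $k\ge3$, apply (F2). Multiplying all entries at one feature by a nonzero number does not affect the Level Condition, since that condition covers both $v$ and $-v$. We may therefore take $L_S$ to consist of the functions

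$$w(e,c)=\pi_c(\text{head of }e)-\pi_c(\text{tail of }e)+t(e),\tag{3}$$

where $\pi$ assigns a potential in $\mathbb R^k$ to each vertex.

*Three classes.* Here $v(x,\cdot)$ has three different entries, one of them zero. Work in $\mathbb R^3$ modulo constant vectors. Let $\mathcal A$ be the family of five subspaces consisting of zero, the three coordinate axes and the whole plane. It is closed under sums and intersections.

Consider the $w\in L_S$ that vanish at all zeros of $v$ on the edges other than $x$. Since $t(e)$ is free, each such edge $e$ restricts its potential difference to a member of $\mathcal A$. Series composition adds the spaces of possible differences, and parallel composition intersects them. By (F3), the possible differences across $x$ form a member of $\mathcal A$. Other blocks of the graph impose no restriction, and if $x$ is a bridge the space is the whole plane.

This space contains $v(x,\cdot)$, which lies on no axis, so it is the whole plane. As $t(x)$ is free, $w(x,\cdot)$ can be any vector of $\mathbb R^3$. Imposing the one remaining zero leaves at least two dimensions. This contradicts the assumption that $v$ is elementary.

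*Any number of classes.* Let the graph be an apex forest, and normalize $\pi=0$ at the apex. On the forest that remains when the apex is removed, $t$ is the difference of a scalar potential. Add that potential to every $\pi_c$, and adjust $t$ on the apex edges. Thus we may assume in (3) that $t=0$ on the forest.

Form a new graph from $k$ copies of the forest. For each apex edge $e$, add a vertex joined to the $k$ copies of the other endpoint of $e$. The potential of this vertex accounts for $t(e)$. Then $L_S$ is exactly the space of scalar potential differences on the new graph.

Thresholding a potential for $v$ gives a nonzero member of $L_S$ with entries in $\{0,\pm1\}$ and support inside that of $v$. So $v$ is a multiple of it, which is a contradiction. □

### 2.4 Incentive-incompatible Feature Sets

The following lemma makes the introductory example precise.

**Lemma 1.** *Let $C$, $E$ and $\{x_0\}$ be disjoint finite subsets of $X$, with union $S$. Suppose $\theta$ has the following properties.*

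1. *At each $e\in E$, a pair $T_e$ of labels has strictly larger logits than all other labels.*
2. *Let $N$ be the space of $\delta$ such that $\delta x$ is a constant vector for $x\in C$, and $\delta e$ is constant on $T_e$ for $e\in E$. Modulo the directions that change no probability on $S$, $N$ is spanned by one vector $\delta_*$.*
3. *For $v=\delta_*x_0$, there are labels $a,b,c$ with $v_a$ strictly between $v_b$ and $v_c$. Among the labels other than $a$, label $c$ has the strictly largest logit at $x_0$.*

*Then logistic regression is not incentive-compatible on $X$, with $k$ classes or with any larger number.*

*Proof.* Use the parameter $\tau\theta$ with $\tau\to\infty$. The information matrix satisfies

$$\delta^\top I_\tau\delta=\sum_{x\in S}\nu(x)\sum_{j<l}p_jp_l\big((\delta x)_j-(\delta x)_l\big)^2 .$$

For $e\in E$, choose $\nu(e)$ so that the pair $T_e$ has coefficient 1. The other coefficients at $e$ then tend to 0. For $x\in C$, choose $\nu(x)$ so that all coefficients are at least 1. Put $\nu(x_0)=1/\tau$.

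Now $I_\tau$ dominates a fixed positive semidefinite form with kernel $N$, and $\delta_*^\top I_\tau\delta_*\to0$. Hence its least eigenvalue $\varepsilon_\tau$ tends to 0, and its other eigenvalues stay bounded below. The least eigenvector approaches the line of $\delta_*$. Normalizing $|\delta_*|=1$, we get

$$\varepsilon_\tau I_\tau^{-1}\to\delta_*\delta_*^\top .$$

At $x_0$, the vectors $s_a-s_j$ do not depend on $\tau$, and $(s_a-s_j)\cdot\delta_*=v_a-v_j$. Also $s_a=\sum_{j\ne a}p_j(s_a-s_j)$, so $s_a/p_c\to s_a-s_c$. Therefore

$$\varepsilon_\tau\Gamma(x_0,a,b)/p_c\to(v_a-v_c)(v_a-v_b)<0,$$

and Proposition 1 applies.

To add a class, split $c$ into two copies and lower their intercepts by $\log2$. Averaging the two copies maps the new space $L_S$ into the old one. So the old $h$, with its $c$ entries duplicated, satisfies (2) in the new model. Thus $\Gamma(x_0,a,b)$ is unchanged. □

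*Proof of Theorem 1, necessity.* Distinct features are never parallel, because their first coordinate is 1. By (F3), an infinite $X$ has a finite subset with no series-parallel representation. So we may assume that $X$ is finite. By (F1) and (F4), three minors remain to be excluded.

In each case $C$ is the set factored out, and $E$ consists of the points of the minor other than $x_0$. We write $\equiv$ for equality modulo constant vectors, and $\mathbf e_j$ for the unit vectors. For $\delta\in N$, the class of $\delta x$ depends only on $x$ modulo the span of $C$.

When $k=3$, property 3 can be arranged whenever $v$ has three different entries. Perturb $\theta$ to make the logits at $x_0$ distinct, let $a$ index the middle entry of $v$, and let $c$ be the more likely of the other two labels.

*Case 1: a $U_{2,4}$ minor, $k=3$.* Modulo the span of $C$, write

$$x_3=\alpha x_1+\beta x_2,\qquad x_0=\alpha'x_1+\beta'x_2 .$$

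The four coefficients are nonzero, and $\alpha'/\alpha\ne\beta'/\beta$. Give label $j$ the affine logit $|x-x_j|^2-|x|^2$. Then $j$ is the strictly least likely label at $x_j$.

Membership in $N$ requires $\delta x_1\equiv t_1\mathbf e_1$ and $\delta x_2\equiv t_2\mathbf e_2$. The constraint at $x_3$ is $\alpha t_1=\beta t_2$. So $N$ is one-dimensional, with $v\equiv(\alpha'/\alpha,\beta'/\beta,0)$.

*Case 2: a $K_4$ minor, $k=3$.* By (F2), the six vectors of the minor are positive multiples of the incidence vectors of an orientation of $K_4$. This orientation contains a directed path $u_1\to u_2\to u_3$. Let $u_4$ be the remaining vertex and let $x_0$ be the edge $u_2u_4$. Give color 1 to $u_1u_2$ and $u_3u_4$, color 2 to $u_2u_3$ and $u_1u_4$, and color 3 to $u_1u_3$.

Let $Q_j$ be the cone of vectors whose $j$th entry is strictly smallest. For $j\ne l$ we have $Q_j+Q_l=\mathbb R^3$: split $z$ as $z/2\pm M(\mathbf e_l-\mathbf e_j)$ with $M$ large.

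We construct potentials whose difference along each edge of color $j$ lies in $Q_j$. The triangle $u_1u_3u_4$ imposes one equation $\pm z_1\pm z_2\pm z_3=0$ with $z_j\in Q_j$. Two of the signs agree, so it has a solution. This fixes $\pi(u_1),\pi(u_3),\pi(u_4)$. Next write $\pi(u_3)-\pi(u_1)=z+z'$ with $z\in Q_1$ and $z'\in Q_2$, and set $\pi(u_2)=\pi(u_1)+z$. These potentials define a parameter $\theta$ for which $j$ is the least likely label on each edge of color $j$.

A member of $N$ corresponds to potentials $\pi'$ whose difference on each edge of color $j$ is a multiple of $\mathbf e_j$, modulo constants. Thus $\pi'(u_3)-\pi'(u_1)\equiv\lambda(\mathbf e_1+\mathbf e_2)$ for some $\lambda$. This forces

$$\pi'(u_2)-\pi'(u_1)\equiv\lambda\mathbf e_1,\qquad\pi'(u_4)-\pi'(u_1)\equiv\lambda\mathbf e_2 .$$

So $N$ is one-dimensional, with $v\equiv(1,-1,0)$.

*Case 3: a series-parallel graph with a doubled triangle minor, $k=4$.* Let $U$ be the span of the six points before $C$ is factored out, and let $r=\dim U$. We first show that $r\ge5$.

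Choose $C'\subseteq C$ maximal with $\operatorname{span}(C')\cap U=0$. Then $C\subseteq U+\operatorname{span}(C')$. The minor has rank 2, so $|C\setminus C'|=r-2$. Modulo the span of $C'$, the six points and $C\setminus C'$ are $r+4$ nonzero, pairwise nonparallel vectors of rank $r$. They form a series-parallel minor, so (F3) gives $r+4\le2r-1$.

We may therefore name the points so that $x_1,\dots,x_5$ are independent and the parallel pairs of the minor are $\{x_1,x_2\}$, $\{x_3,x_4\}$ and $\{x_5,x_0\}$. Set

$$T_1=\{1,2\},\quad T_2=\{3,4\},\quad T_3=\{1,3\},\quad T_4=\{2,4\},\quad T_5=\{2,3\}.$$

Choose $\theta$ with $\theta x_j=t_j\mathbb 1_{T_j}$, where $t_j>0$.

A member of $N$ has $\delta x_1\equiv\lambda(1,1,0,0)$ and $\delta x_3\equiv\lambda'(1,0,1,0)$. In the minor, $x_5=\alpha x_1+\beta x_3$ with $\alpha\beta\ne0$. The constraint at $x_5$ is $\alpha\lambda=\beta\lambda'$. So $N$ is one-dimensional, with $v\equiv(2,1,1,0)$.

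If $x_0$ is independent of $x_1,\dots,x_5$, also prescribe $\theta x_0=\mathbb 1_{T_1}$. Otherwise its expansion involves some $x_j$ with $j\le4$, and we take that $t_j$ very large. In both situations the two largest logits at $x_0$ form one of the pairs $T_1,\dots,T_4$. This pair consists of a label $a\in\{2,3\}$ and a label $c\in\{1,4\}$. Taking $b$ to be the other member of $\{1,4\}$ gives property 3. □

**Corollary 1.** *Let $k\ge3$. Every set of $2m+2$ points in $\mathbb R^m$ supports a dataset on which logistic regression can be manipulated. Some set of $2m+1$ points supports no such dataset.*

*Proof.* The rank is at most $m+1$, so the first claim follows from (F3). For the second, take the vertices $v_0,\dots,v_m$ of a simplex and the midpoints $(v_{j-1}+v_j)/2$. They are represented by a path whose vertices are all joined to an apex. □

## 3 Other Classifiers

### 3.1 Log-linear Classifiers

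Offsets encode known base rates and corrections for sampling. If incentive compatibility is to hold for all of them, the Level Condition is also necessary.

**Theorem 2.** *Fix any $X$, $k$ and $\phi$. The log-linear maximum likelihood classifier is incentive-compatible for every offset if and only if the Level Condition holds.*

*Proof.* The space $L_S$ does not involve the offset, so Proposition 2 gives sufficiency.

Suppose $v\in L_S$ is elementary and $0<v(x,a)<v(x,b)$. Let $g$ equal 1 on the support of $v$ and $M$ elsewhere. Take $o=\log g$, $\theta=0$ and $\nu(x')=\sum_cg(x',c)$. The inner product in (2) then has weights $g$.

We have $h(x,a)^2\le\langle h,h\rangle=h(x,a)$, so $\langle h,h\rangle\le1$. As $M\to\infty$, $h$ therefore stays bounded and tends to zero off the support of $v$. Every limit point is a multiple $\lambda v$, and $\langle h,v\rangle=v(x,a)$ gives $\lambda=v(x,a)/|v|^2>0$. Hence

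$$\Gamma(x,a,b)\to\lambda\big(v(x,a)-v(x,b)\big)<0,$$

and Proposition 1 applies. □

### 3.2 Examples

**Example 1.** The set $X=\{0,1,2\}$ is represented by a triangle, so logistic regression on it is incentive-compatible for every $k$. It nevertheless violates IIA, so Theorem 1 of IILR does not cover it.

To see this, give three classes the counts $(1,1,1)$, $(1,2,4)$ and $(1,1,1)$ at the three points. These counts are fitted exactly. Now add an agent of class 3 at the middle point. The likelihood equations preserve the size and feature sum of each class, so the fitted counts of class 1 have the form $(1+t,1-2t,1+t)$.

Under IIA, the fitted counts of class 2 would be $(1+t,2-4t,4+4t)$. They must sum to 7, so $t=0$. Class 3 would then be fitted by $(1,2,1)$. This is impossible, because its log-ratio to class 1 is not affine.

**Example 2.** Suppose two categorical attributes, with $r$ and $r'$ levels, enter the logits additively. The feature set is represented by $K_{r,r'}$. This graph is an apex forest if $\min(r,r')\le2$, and has a $K_4$ minor otherwise. So for $k\ge3$ the classifier is incentive-compatible exactly when one attribute has at most two levels.

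## 4 Generalization

We now allow general smooth models and arbitrary learning rules. Let $X$ be a compact metric space that is the support of a known distribution $\mu$. Let $\Theta\subseteq\mathbb R^D$ be closed and convex; it may be all of $\mathbb R^D$. We assume the following.

- Each $p_c(x;\theta)$ is positive. It and its first two derivatives in $\theta$ are jointly continuous.
- The information matrix $I(\theta)$ under $\mu$ is nonsingular.
- At each $x$ the scores are nonzero, and no two are positive multiples of each other.

The last assumption is not used in the lower bound. Logistic regression satisfies all three once redundant parameters are removed, since $s_c(x)=(\mathbf e_c-p)x^\top$.

The pairs $Z_i=(x_i,y_i)$ are drawn independently from $P_\theta$, under which $x\sim\mu$ and $y\sim p(x;\theta)$. Write $s=s_y(x)$, and let $P_n$ denote the average over the dataset. A rule $\hat\theta$ takes values in $\Theta$ and has risk

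$$R_n(\hat\theta,\theta)=n\,\mathbb E_\theta\big[(\hat\theta-\theta)^\top I(\theta)(\hat\theta-\theta)\big].$$

Without incentives, the classical local minimax value is $D$. It corresponds to the asymptotic covariance $I^{-1}$ of maximum likelihood.

**Definition 4.** A square-integrable $\psi:X\times[k]\to\mathbb R^D$ is *admissible* at $\theta$ if $\mathbb E_\theta\psi=0$, $\mathbb E_\theta\psi s^\top=\mathrm{Id}$, and

$$s_a(x)\cdot\big(\psi(x,a)-\psi(x,b)\big)\ge0\quad\text{for all }a,b\text{ and almost all }x.\tag{4}$$

It is *strictly admissible* if it is also continuous and (4) is strict for all $x$ and all $a\ne b$. Its *cost* is $\mathbb E_\theta[\psi^\top I(\theta)\psi]$. Let $V(\theta)$ be the infimum of the cost over admissible $\psi$.

For finite $X$, $V(\theta)$ is the value of a finite convex quadratic program.

**Lemma 2.** *The infimum $V(\theta)$ is finite and attained. Strictly admissible functions have costs arbitrarily close to it.*

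*Proof.* We use the change of basis of Lewis (1978). Minimize $\mathbb E|As|-\log\det A$ over matrices with $\det A>0$. A minimizer exists because $\mathbb E|As|$ is a norm in $A$. The first-order condition is

$$\mathbb E\big[(As)(As)^\top/|As|\big]=\mathrm{Id}.$$

Let $\psi^\circ$ be $A^\top As/|As|$ minus its mean. Then $\mathbb E\psi^\circ s^\top=\mathrm{Id}$. For $a\ne b$, the left side of (4) equals

$$|As_a|-As_a\cdot As_b/|As_b| .$$

By strict Cauchy–Schwarz and compactness, this is at least some $\gamma>0$. Thus the admissible set is nonempty. It is also closed and convex in $L^2$, so it has a member $\psi^*$ of least cost.

Take continuous $\psi_j\to\psi^*$ in $L^2$. The largest violation of (4),

$$d_j(x)=\max_{a,b}s_a(x)\cdot\big(\psi_j(x,b)-\psi_j(x,a)\big)\ge0,$$

is continuous and tends to 0 in $L^2$. For $0<\eta<1$, the function

$$(1-\eta)(\psi_j+d_j\psi^\circ/\gamma)+\eta\psi^\circ$$

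satisfies (4) with margin $\eta\gamma$ for $a\ne b$. It converges in $L^2$ to $(1-\eta)\psi^*+\eta\psi^\circ$.

Restore the two moment equations by adding a constant and a matrix multiple of $s$. These corrections tend to zero uniformly, so the result is strictly admissible for large $j$. Finally let $\eta\to0$. □

We also use the following uniform law. If a family $\mathcal F$ of continuous functions is totally bounded in the supremum norm, then for each $\varepsilon>0$,

$$\sup_\theta\mathbb P_\theta\Big\{\sup_{f\in\mathcal F}|P_nf-\mathbb E_\theta f|>\varepsilon\Big\}\ \text{ is exponentially small in }n.\tag{5}$$

This is Hoeffding's inequality applied to a finite net.

**Theorem 3.** *Let $\theta_0$ be an interior point of $\Theta$. With the infimum taken over all incentive-compatible rules,*

$$\lim_{\rho\to0}\ \liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{|\theta-\theta_0|\le\rho}R_n(\hat\theta,\theta)=V(\theta_0).$$

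*The same holds with $\limsup$ in place of $\liminf$, and whether or not randomization is allowed. Moreover $V(\theta_0)\ge D$, with equality if and only if the Influence Condition holds at $(\theta_0,\mu)$.*

*Proof.* Change parameters linearly so that $I(\theta_0)=\mathrm{Id}$. Norms of functions are taken in $L^2(P_{\theta_0})$.

*The equality case.* An admissible $\psi$ has $\|\psi\|^2=D+\|\psi-s\|^2$. The infimum is attained, so $V(\theta_0)=D$ exactly when $s$ is admissible. By continuity, this is the Influence Condition.

*Lower bound.* Let $R$ exceed the left side of the formula. For every small $\rho$ and infinitely many $n$, some incentive-compatible rule has $n\mathbb E_\theta|\hat\theta-\theta|^2\le R$ throughout the ball. We extract from these rules an admissible function of cost at most $R$.

Draw $\theta$ from a smooth density $q$ that is supported in the ball and has finite Fisher information. Put $\zeta=\hat\theta-\theta$. For a vector-valued function $g_\theta(z)$, define

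$$\Lambda(g)=\mathbb E\Big[\zeta\cdot\sum_i\big(g_\theta(Z_i)-\mathbb E_\theta g_\theta\big)\Big].$$

On the ball, $dP_\theta/dP_{\theta_0}\le1+\kappa$, where $\kappa\to0$ as $\rho\to0$. Cauchy–Schwarz gives

$$|\Lambda(g)|\le\sqrt{R(1+\kappa)}\ \sup_\theta\|g_\theta\|.\tag{6}$$

On functions that do not depend on $\theta$, $\Lambda$ is therefore the inner product with some $\psi_{n,\rho}$ of squared norm at most $R(1+\kappa)$. Take weak subsequential limits, first as $n\to\infty$ and then as $\rho\to0$. We obtain $\psi$ with $\|\psi\|^2\le R$. By (6), for every jointly continuous $g$, $\Lambda(g)$ converges to $\mathbb E_{\theta_0}[\psi\cdot g_{\theta_0}]$ up to an error that vanishes with $\rho$.

Constants have $\Lambda=0$, so $\mathbb E_{\theta_0}\psi=0$. For any matrix $A$, integration by parts in $\theta$ gives

$$\Lambda(As)+\mathbb E[\zeta\cdot A\nabla\log q(\theta)]=\operatorname{tr}A .$$

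The second term is $O(n^{-1/2})$ for fixed $\rho$. Hence $\mathbb E_{\theta_0}\psi s^\top=\mathrm{Id}$.

It remains to prove (4). Fix $a\ne b$ and a continuous function $\lambda\ge0$ on $X$. Put

$$\xi_\theta(x,y)=\lambda(x)\left(\frac{\mathbb 1\{y=a\}}{p_a(x;\theta)}-\frac{\mathbb 1\{y=b\}}{p_b(x;\theta)}\right).$$

This function has conditional mean zero given $x$. Averaging agent $i$'s incentive inequality over her feature and the other agents' data gives

$$\mathbb E_\theta\big[\xi_\theta(Z_i)\big(p_a(x_i;\hat\theta)-p_a(x_i;\theta)\big)\big]\ge0.\tag{7}$$

Define $G_{\theta,t}$, with $G_{\theta,\theta}=0$, by

$$p_a(x;t)-p_a(x;\theta)=(t-\theta)\cdot\nabla p_a(x;\theta)+|t-\theta|^2G_{\theta,t}(x).$$

For $\theta$ in the ball and $t\in\Theta$, these functions form a totally bounded family. For bounded $t$ this follows from Taylor's formula, and $G_{\theta,t}\to0$ uniformly as $|t|\to\infty$.

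Sum (7) over $i$, and apply (5) to the centered functions $\xi_\theta G_{\theta,t}$. Outside the exceptional event, the remainders contribute at most $\varepsilon n\mathbb E|\zeta|^2\le\varepsilon R$. On that event their sum is $O(n(1+|\zeta|))$, which contributes $o(1)$ by Cauchy–Schwarz. Thus

$$\Lambda(\xi\nabla p_a)\ge-\varepsilon R-o(1)$$

for every $\varepsilon>0$. In the limit,

$$\int\lambda\,p_a\,s_a\cdot\big(\psi(x,a)-\psi(x,b)\big)\,d\mu\ge0 .$$

Since $\lambda$ is arbitrary, (4) holds. Hence $V(\theta_0)\le R$.

*Upper bound.* Take a strictly admissible $\psi$, and let $M=\max|\psi|$. The map $g(\theta)=\mathbb E_\theta\psi$ has value 0 and derivative $\mathrm{Id}$ at $\theta_0$. So it has a continuously differentiable local inverse. For small $\eta,\sigma>0$, define

$$F(u)=u\min\{1,(\sigma/|u|)^\eta\},\qquad\Phi=g^{-1}\circ F,\qquad\hat\theta=\Phi(P_n\psi).$$

For $|u|\le M$ we have $|F(u)|\le\sigma^\eta M^{1-\eta}$. For $|u|>\sigma$, the derivative of $F$ is

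$$(\sigma/|u|)^\eta\big(\mathrm{Id}-\eta uu^\top/|u|^2\big).$$

Choose $\eta$ small and then $\sigma$ small. On the whole ball $|u|\le M$, the map $\Phi$ is then defined and as close to $\theta_0$ as we wish. Off the sphere $|u|=\sigma$, its derivative is a positive multiple of a matrix as close to $\mathrm{Id}$ as we wish.

Correcting a report at $x$ from $b$ to $a$ moves $P_n\psi$ along a segment in the direction $\psi(x,a)-\psi(x,b)$. By the uniform margin in (4), $\log p_a(x;\Phi(u))$ increases along this segment. So the rule is incentive-compatible on every dataset.

For small $\rho$, we have $|g(\theta)|\le\sigma/2$ on the parameter ball. Then $\hat\theta=g^{-1}(P_n\psi)$, except with exponentially small probability. On $|u|\le\sigma$, the Lipschitz constant of $g^{-1}$ tends to 1 as $\sigma\to0$. The limiting risk is therefore at most $\|\psi\|^2$ times a factor arbitrarily close to 1. Lemma 2 completes the proof. □

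The lower bound uses incentives only through (7). It therefore also applies to rules under which honesty is optimal merely on average over the other agents' data, for each $\theta$ near $\theta_0$.

**Corollary 2.** *For logistic regression, the conditions of Theorem 1 hold if and only if $V(\theta)=D$ for all $\theta$ and all finitely supported $\mu$ on $X$. When they fail, there is a distribution at which no incentive-compatible rule attains the unconstrained local minimax risk.*

*Proof.* Combine Proposition 1 with Theorems 1 and 3. □

### 4.1 Optimal Incentive-compatible Logistic Regression

The rule in Theorem 3 is designed for a given $\theta_0$. For logistic regression, this knowledge is unnecessary. Assume that $X$ spans $\mathbb R^{m+1}$. Identify parameter matrices that differ by adding one vector to every row, so that $\Theta=\mathbb R^D$ with $D=(k-1)(m+1)$.

**Theorem 4.** *There are deterministic rules $\hat\theta_n$ for logistic regression, incentive-compatible on every dataset with features in $X$, such that for every compact $K\subset\Theta$,*

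$$\limsup_{n\to\infty}\ \sup_{\theta\in K}\big(R_n(\hat\theta_n,\theta)-V(\theta)\big)\le0 .$$

*Proof.* It suffices to obtain the bound $2\varepsilon$ for a fixed $K$ and $\varepsilon>0$. The theorem then follows by letting $K$ grow and $\varepsilon$ shrink slowly enough with $n$.

*Step 1: influence functions.* The function $V$ is lower semicontinuous. Indeed, if $\theta_j\to\theta$, optimal functions of bounded cost have a weak limit point. That limit is admissible at $\theta$, and the cost cannot increase in the limit.

By Lemma 2, each $\theta_0$ has a strictly admissible $\psi$ of cost below $V(\theta_0)+\varepsilon$. For $\theta$ near $\theta_0$, the function

$$(\mathbb E_\theta\psi s^\top)^{-1}(\psi-\mathbb E_\theta\psi)$$

is strictly admissible at $\theta$, with cost below $V(\theta)+\varepsilon$. The constraints and the cost are convex. So a smooth partition of unity gives functions $\psi_\theta$ with these two properties for all $\theta$, depending smoothly on $\theta$. Differentiating $\mathbb E_\theta\psi_\theta=0$ gives $\mathbb E_\theta\partial\psi_\theta=-\mathrm{Id}$.

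*Step 2: a preliminary rule.* For each class $c$, let $w_c$ minimize

$$F_c(w)=P_n\big[\mathbb 1\{y=c\}e^{-w\cdot x}\big]+w\cdot\mathbb E_\mu x+\frac{|w|^2}{2n}.$$

Let $\tilde\theta$ have rows $w_c$. Fitting each class separately is an idea from IILR. The objective is related to the exponential and calibration losses discussed by Tan and Zhang (2020).

Changing a report at $x$ from $a$ to $b$ removes from $F_a$ a term that decreases in $w\cdot x$, and adds that term to $F_b$. Comparing the optimal values shows that $w_a\cdot x$ cannot rise and $w_b\cdot x$ cannot fall. The other rows do not change. So $\tilde\theta$ is incentive-compatible. Also, $F_c(w_c)\le F_c(0)\le1$ gives $|w_c|=O(n)$.

Under $P_\theta$, put $u=w-\theta_c$. Without the last term, and up to a constant, the expectation of $F_c$ is

$$\mathbb E_\mu\left[\frac{e^{-u\cdot x}}{\sum_je^{\theta_j\cdot x}}+u\cdot x\right].$$

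This function of $u$ is coercive, has a positive definite Hessian, and is the same for all $c$. Its minimizer $u(\theta)$ is smooth in $\theta$. The population minimizers $w_c(\theta)=\theta_c+u(\theta)$ therefore represent $\theta$ itself.

*Step 3: the correction.* Let $\mathcal F$ consist of the coordinates of

$$\mathbb 1\{y=c\}e^{-w\cdot x}x,\qquad\mathbb 1\{y=c\}e^{-w\cdot x}xx^\top,\qquad\psi_t,\qquad\partial\psi_t .$$

Here $w$ is within distance 1 of some $w_c(\theta)$ with $\theta\in K$, and $t$ is within distance 1 of $K$. This family is totally bounded. Measure the misfit of a dataset by

$$r(\theta)=\frac1n+\sup_{f\in\mathcal F}|P_nf-\mathbb E_\theta f|,\qquad r=\min_{\theta\in K}r(\theta).$$

One report changes these quantities by $O(1/n)$. For small $\rho,\eta>0$, let $\chi$ be $\eta\log(\rho/r)$ truncated to $[0,1]$, and set

$$\Delta=P_n\psi_{\tilde\theta},\qquad\hat\theta=\tilde\theta+\chi\Delta .$$

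Below, implied constants do not depend on $\rho$, $\eta$ or $n$. We take $n$ large in terms of $\rho$ and $\eta$, and use $\tilde\theta$ for smaller $n$.

Suppose $\theta\in K$ and $r(\theta)\le2\rho$. On the unit ball around $w_c(\theta)$, the eigenvalues of $\nabla^2F_c$ lie between two positive constants. The gradient at the center is $O(r(\theta))$. Hence

$$|w_c-w_c(\theta)|=O\big(|\nabla F_c(w_c(\theta))|\big)=O(r(\theta)),\qquad\Delta=O(r(\theta)).\tag{8}$$

By Step 1, we also have

$$P_n\partial\psi_t=-\mathrm{Id}+O(\rho)\quad\text{whenever }|t-\theta|=O(\rho).\tag{9}$$

*Step 4: incentives.* Let an agent at $x$ with label $a$ report $b$, and mark the resulting quantities by $\dagger$. If $\chi=\chi^\dagger=0$, Step 2 applies. Otherwise some $\theta\in K$ has $r(\theta),r^\dagger(\theta)\le2\rho$.

Subtracting the first-order conditions for the two datasets gives

$$w_a-w_a^\dagger=M_ax/n,\qquad w_b^\dagger-w_b=M_bx/n .$$

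The matrices $M_a$ and $M_b$ are positive multiples of inverses of averaged Hessians. Their eigenvalues lie between two positive constants. So $d=\tilde\theta-\tilde\theta^\dagger$ is $O(1/n)$. Since $|x|\ge1$, there is a constant $\gamma>0$ such that, at $\theta$,

$$s_a(x)\cdot d=\frac{(1-p_a)\,x^\top M_ax+p_b\,x^\top M_bx}{n}\ge\frac\gamma n .$$

Put $d'=(\psi_\theta(x,a)-\psi_\theta(x,b))/n$. By strict admissibility and compactness, we may decrease $\gamma$ so that $s_a(x)\cdot d'\ge\gamma/n$ as well. By (8) and (9),

$$\Delta-\Delta^\dagger=d'-d+O(\rho/n).$$

If $\chi\ne\chi^\dagger$, then $\max(r,r^\dagger)\ge\rho e^{-1/\eta}$. For large $n$, the numbers $r$ and $r^\dagger$ are then within a factor of 2, and $|\chi-\chi^\dagger|=O(\eta/(nr^\dagger))$. Applying (8) at the minimizer that defines $r^\dagger$ gives $\Delta^\dagger=O(r^\dagger)$. Therefore

$$\begin{aligned}\hat\theta-\hat\theta^\dagger&=d+\chi(\Delta-\Delta^\dagger)+(\chi-\chi^\dagger)\Delta^\dagger\\&=(1-\chi)d+\chi d'+O\big((\rho+\eta)/n\big).\end{aligned}$$

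Both outputs are within $O(\rho)$ of $\theta$. The mean value theorem now gives

$$\log p_a(x;\hat\theta)-\log p_a(x;\hat\theta^\dagger)\ge\frac{\gamma-O(\rho+\eta)}{n}>0$$

for small $\rho$ and $\eta$. So the rule is incentive-compatible on every dataset.

*Step 5: risk.* Let $\theta\in K$ be the true parameter. By (5), the event $r(\theta)\le\rho e^{-1/\eta}$ fails with exponentially small probability. Since $\hat\theta=O(n)$ always, the failure contributes $o(1)$ to the risk. On the event we have $\chi=1$, and (9) gives

$$\hat\theta-\theta=P_n\psi_\theta+O\big(\rho|\tilde\theta-\theta|\big).$$

Each $\nabla F_c(w_c(\theta))$ is an average of bounded, independent, centered terms, plus $O(1/n)$. Its second moment is therefore $O(1/n)$. By (8), the same bound holds for $|\tilde\theta-\theta|$ on the event. Hence, uniformly on $K$,

$$R_n(\hat\theta,\theta)\le V(\theta)+\varepsilon+O(\rho)+o(1).$$

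Taking $\rho$ small finishes the proof. □
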